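# A Distributed Self-Regularized Primal-Dual Method without Slater Vectors or Spectral Gaps

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider convex programs whose variables, costs and constraints are spread over $n$ agents. We give a deterministic primal-dual subgradient method in which each link tunes the curvature of its own dual regularizer. After $K$ communication rounds and $T$ subgradient evaluations per agent, the objective error is $\mathcal O(1/\sqrt T)$, every local inequality is violated by $\mathcal O(\sqrt{\log(nT)/T})$, and every constraint between neighbors is violated by $\mathcal O(\log(nT)/K)$. These bounds need no constraint qualification and contain no multiplier norm, spectral gap or condition number. We prove that the last bound is optimal up to a constant, including the factor $\log n$. When all agents seek one common decision subject to private constraints, both the objective error and the violation are $\tilde{\mathcal O}(1/\sqrt T+D/K)$, where $D$ is the diameter of the network. This rate is optimal up to a logarithm on every graph. The agents attain it without identifiers, a spanning tree or any global graph parameter. Under adversarial delays and message losses, it holds with $D$ measured along the best paths in hindsight.**

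## I. Introduction

In network optimization, agents solve a joint problem using their own data and messages from their neighbors. We consider the following program on a graph $\mathcal G=(\mathcal V,\mathcal E)$ with $n$ nodes:

$$\min_{x_i\in\mathcal X_i,\ i\in\mathcal V}\ \frac1n\sum_{i=1}^n f_i(x_i),\tag{1a}$$

$$\text{subject to: } g_i(x_i)\le0,\quad i\in\mathcal V,\tag{1b}$$

$$A_{ij}(x_i)=A_{ji}(x_j),\quad \{i,j\}\in\mathcal E.\tag{1c}$$

Here $f_i$, $g_i$ and $\mathcal X_i$ are convex, and the maps $A_{ij}$ are affine. Several inequalities at one agent are represented by their maximum. On a connected graph, taking $\mathcal X_i=\mathcal X$ and identity maps gives

$$\min_{x\in\mathcal X} f(x)\equiv\frac1n\sum_{i=1}^n f_i(x),\quad\text{subject to: } g_i(x)\le0,\ i\in\mathcal V.\tag{2}$$

Classical distributed primal-dual methods bound their multipliers through a Slater vector [2], [3]. Badiei and Li [1] sought a rate that does not depend on such a vector. They studied (2) with constraints known to all agents and regularized the dual variables. For a parameter $r\in[0,1)$, their objective bound is $\tilde{\mathcal O}(T^{-(1-r)/2}/\gamma)$, where $\gamma$ is the spectral gap. When a constraint is binding, their violation bound decays as $T^{-r/8}$, so each rate improves at the expense of the other.

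Later distributed online methods give the pair of rates $T^{-1/2}$ and $T^{-1/4}$ without Slater's condition [4]. A single agent can attain $T^{-1/2}$ for both [5], and nearly so in online problems [7], [8].

A separate line of work concerns communication. Without inequality constraints, the methods of [9], [10] have a network error that decays as $1/K$. The rate $1/\sqrt T+1/(K\sqrt\gamma)$ of [10] is optimal for the worst graph with a given gap. On a particular graph, however, $1/\sqrt\gamma$ can exceed the diameter by a power of $n$, and the diameter-dependent method in [10] uses a spanning tree. Bounds for affine constraints also contain condition numbers of the constraint matrices [11]. Under link failures, the accelerated rate of [12] depends on the gap of a surviving subgraph.

We start from the observation that the Slater margin and the spectral gap serve the same purpose in these analyses. The first bounds the multipliers of (1b), and the second bounds those of (1c). A method that is insensitive to the size of its multipliers should need neither. In [1], a fixed curvature $\eta$ gives $\|\lambda\|=\mathcal O(1/\eta)$. We use this relation in the opposite direction: the multiplier is left free, and each link lowers its curvature just enough to keep $\eta\|\lambda\|$ bounded.

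Our contributions are:

1. bounds for (1) that depend on the graph only through $\log n$ and do not depend on the multipliers;
2. diameter-dependent rates for (2) on unknown, unreliable networks, and for network-wide coupled constraints when a tree is available;
3. lower bounds showing that the residual rate for (1) is sharp and that the rate for (2) is nearly sharp on every graph.

Several ingredients have precedents. With fixed weights, our link update is that of the primal-dual method of multipliers [13]. Its tolerance of delays is the wave-variable principle [14], used in distributed optimization in [15]. The inequality step is of Polyak type (cf. [6]). Bounding the violation by the logarithm of a potential follows [7], and tying the primal metric to the dual weights is related to Sherman's area convexity [18].

Adaptive penalties appear in [16], [17], without graph-independent rates. For packing and covering programs, $\mathcal O(\varepsilon^{-1}\log n)$ rounds are known to suffice with unbounded messages [19]. To our knowledge, the weight rule (5) and the resulting guarantees are new.

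Notation: We write $\|\cdot\|$ for the Euclidean norm, $[\cdot]_+$ for the element-wise positive part, $\preceq$ for element-wise inequality, and $\nabla$ for a subgradient. Logarithms have base 2, and $\tilde{\mathcal O}$ hides logarithmic factors.

## II. Problem Statement

The graph is undirected and has no isolated node. Agent $i$ has neighbor set $\mathcal N_i$ and degree $d_i$. We assume the following.

- Each $\mathcal X_i$ is a compact convex subset of a Euclidean space. The sets $\mathcal X_i$ and $A_{ij}(\mathcal X_i)$ have diameter at most $R$.
- The functions $f_i$ and $g_i$ are convex, and their subgradients on $\mathcal X_i$ have norm at most $L$.
- Problem (1) is feasible.

Let $(x_i^*)$ be an optimal solution and $f^*$ the optimal value. For $e=\{i,j\}$, put $z_e^*\equiv A_{ij}(x_i^*)=A_{ji}(x_j^*)$. Optimal multipliers need not exist.

An agent knows its own data and the constants $L,R$, and can tell its links apart. In each round it makes $M\ge1$ subgradient evaluations and then sends one message on each link. After $K$ rounds it has made $T\equiv KM$ evaluations. The model of [1] has $M=1$.

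On a *reliable* link, a message is available at the start of the next round. More generally, an adversary may delay, reorder or drop messages, but may not alter or duplicate them.

**Definition 1.** The *length* $\tau_e$ of a link is the smallest positive integer with the following property. At the start of each round $k\le K$, in each direction, at most $\tau_e-1$ previously sent messages are undelivered. We denote by $D$ the diameter of $\mathcal G$ under these lengths.

A reliable link has length 1. A link with delays of at most $\Delta$ rounds and at most $\ell$ losses in each direction has length at most $\Delta+\ell$. The lengths are used only in the analysis.

Each message is a *token* $(a,w)$, consisting of a vector and a positive weight. A token travels back and forth on one link and is updated at each visit.

**Algorithm 1** Distributed Self-Regularized Primal-Dual Method (agent $i$)

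*Initialize* $p_i^0=x_i^0\in\mathcal X_i$ and $\mu_i^0=L/R$. In round $k=1,2,\dots$:

1. For each $j\in\mathcal N_i$, take one delivered, unprocessed token $(a_j,w_j)$ from $j$. If there is none, create one with $a_j=A_{ij}(x_i^{(k-1)M})$ and $w_j=L/(Rd_i\sqrt{kM})$.

2. For $t=(k-1)M+1,\dots,kM$, compute
$$x_i^t=\arg\min_{x\in\mathcal X_i}\ \mu_i^{t-1}\|x-p_i^{t-1}\|^2+\sum_{j\in\mathcal N_i}w_j\|A_{ij}(x)-a_j\|^2.\tag{3}$$
With $\nu_i^t=[g_i(x_i^t)]_+$, set
$$\mu_i^t=\max\Big\{\mu_i^{t-1}\Big(1+\frac{(\nu_i^t)^2}{4L^2R^2}\Big),\ \frac{L\sqrt t}{R}\Big\},\tag{4a}$$
$$p_i^t=x_i^t-\frac{\nabla f_i(x_i^t)}{\mu_i^t}-\frac{\nu_i^t\,\nabla g_i(x_i^t)}{2L^2}.\tag{4b}$$

3. Let $y_i^k$ be the average of this round's $M$ iterates. For each $j\in\mathcal N_i$, put $z_j=A_{ij}(y_i^k)$ and
$$\lambda_j=w_j(z_j-a_j),\qquad w_j^+=\max\Big\{w_j,\frac{\|\lambda_j\|}{2R}\Big\},\qquad a_j^+=z_j+\frac{\lambda_j}{w_j^+}.\tag{5}$$
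Send the updated token $(a_j^+,w_j^+)$ to $j$.

*Output* after any round $K$: $\tilde x_i=\frac1T\sum_{t=1}^T x_i^t$.

Step (3) is a least-squares problem that involves neither $f_i$ nor $g_i$. For problem (2), it projects a weighted average of $p_i^{t-1}$ and the $a_j$ onto $\mathcal X$.

**Remark 1.** Both multipliers maximize a regularized Lagrangian term. The link multiplier $\lambda_j$ maximizes $\langle\lambda,z_j-a_j\rangle-\frac\eta2\|\lambda\|^2$ with $\eta=1/w_j$. Update (4b) is a Lagrangian subgradient step of size $1/\mu_i^t$. Its multiplier maximizes $\lambda g_i(x_i^t)-\frac\eta2\lambda^2$ over $\lambda\ge0$ with $\eta=2L^2/\mu_i^t$.

## III. Convergence Analysis

All proofs are given in the Appendix. Throughout, $\Lambda\equiv\log(10nT)$.

### A. Main Results

We begin with a bound on the total energy of the agents and the tokens. Let $E(a,w)\equiv w(\|a-z_e^*\|^2+R^2)$ for a token on link $e$, and define

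$$\Phi_k\equiv\sum_{i=1}^n\mu_i^{kM}\big(\|p_i^{kM}-x_i^*\|^2+R^2\big)+\frac M2\sum_{\text{tokens}}E(a,w).$$

The second sum includes every token created in the first $k$ rounds, in its latest state, even if it has been lost.

**Proposition 1.** *For every pattern of delays and losses,*

$$\Phi_K+2\sum_{t=1}^T\sum_{i=1}^n\big(f_i(x_i^t)-f_i(x_i^*)\big)\le 8nLR\sqrt T.\tag{6}$$

Raising a penalty normally increases the Lyapunov function of a primal-dual method. Rule (5) raises $w$ only when the dual part $\|\lambda\|^2/w$ of the energy dominates, and in that range a larger weight lowers the energy. Since the energy also dominates the weights, we obtain the following bound.

**Corollary 2.** *We have $\mu_i^T\le10nT\mu_i^0$ for every agent. The weight of every token is at most $20n^2K\sqrt T$ times its initial weight.*

A persistent residual on a link forces the weights of its tokens to grow geometrically. Corollary 2 allows only polynomial growth, so the accumulated residual is logarithmic.

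**Proposition 3.** *For every link $e=\{i,j\}$,*

$$\Big\|\sum_{k=1}^K\big(A_{ij}(y_i^k)-A_{ji}(y_j^k)\big)\Big\|\le4R\Lambda\tau_e .$$

These estimates give the main result.

**Theorem 4.** *For all $K,M\ge1$, the outputs of Algorithm 1 satisfy $\tilde x_i\in\mathcal X_i$ and*

$$\frac1n\sum_{i=1}^n f_i(\tilde x_i)-f^*\le\frac{4LR}{\sqrt T},\tag{7a}$$

$$g_i(\tilde x_i)\le2LR\sqrt{\Lambda/T},\qquad i\in\mathcal V,\tag{7b}$$

$$\|A_{ij}(\tilde x_i)-A_{ji}(\tilde x_j)\|\le\frac{4R\Lambda\tau_e}{K},\qquad e=\{i,j\}\in\mathcal E.\tag{7c}$$

Bound (7c) holds for each link separately, regardless of how the other links behave. We may therefore sum it along shortest paths that the agents never compute.

**Theorem 5.** *For problem (2) on a connected graph, every agent $j$ satisfies*

$$f(\tilde x_j)-f^*\le4LR\Big(\frac1{\sqrt T}+\frac{\Lambda D}{K}\Big),$$

$$\max_{i\in\mathcal V}g_i(\tilde x_j)\le2LR\sqrt{\frac\Lambda T}+\frac{4LR\Lambda D}{K}.$$

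*If all agents hold the same constraints, the last term of the second bound can be omitted.*

**Remark 2.** With $M=1$, both errors are $\tilde{\mathcal O}(1/\sqrt T+D/T)$, whether or not a constraint is binding. With a suitable $M$, accuracy $\varepsilon LR$ takes $\tilde{\mathcal O}(D/\varepsilon)$ rounds and $\tilde{\mathcal O}(1/\varepsilon^2+D/\varepsilon)$ evaluations per agent. As in [1], the objective bound is one-sided, since a slightly infeasible point may have value below $f^*$.

Theorem 4 also covers constraints that no single agent can evaluate. This is our only result that uses a tree.

**Corollary 6.** *Add to (2) the constraint $h(x)\equiv\frac1n\sum_i h_i(x)\preceq0$, and suppose that the problem remains feasible. Assume that each vector function $h_i$ has convex components, is $L$-Lipschitz, and satisfies $\|h_i\|\le LR$ on $\mathcal X$. Suppose that the links are reliable and that a breadth-first tree and its subtree sizes are given. Then Algorithm 1, applied to a suitable instance of (1), gives every agent $j$ a point $\tilde x_j\in\mathcal X$ with*

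$$\max\Big\{f(\tilde x_j)-f^*,\ \max_i g_i(\tilde x_j),\ \|[h(\tilde x_j)]_+\|\Big\}=\mathcal O\Big(LR\Big(\sqrt{\frac\Lambda T}+\frac{\Lambda D}K\Big)\Big).$$

### B. Lower Bounds

We first show that the logarithm in (7c) is necessary. Call an algorithm *$K$-local* if each output $\tilde x_i\in\mathcal X_i$ depends only on $n$, random bits, and the data, identifiers and link labels of agents within $K$ hops of $i$. Messages and local computation are unrestricted.

**Theorem 7.** *Let $1\le\log n\le K\le\sqrt n/6$. For every $K$-local algorithm there is a feasible instance of (1), on a tree with at most $n$ nodes, maximum degree 3 and reliable links, such that*

$$\mathbb E\max_{\{i,j\}\in\mathcal E}\|A_{ij}(\tilde x_i)-A_{ji}(\tilde x_j)\|\ge\frac{R\log n}{48K}.$$

In this range the optimal worst-case residual is therefore $\Theta(R\log n/K)$. Algorithm 1 attains it whenever $T$ is polynomial in $n$. In particular, demanding an objective error of $LR/n^c$ for any fixed $c$ costs only a constant factor in the residual. The proof combines the indistinguishability of tree nodes, used for linear programs in [20], with edge subdivision as in [21].

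For problem (2) we prove a bound on each individual network. Here the algorithm may know the graph and send arbitrary messages. Each agent learns its own functions through $M$ queries per round to a value and subgradient oracle.

**Theorem 8.** *Fix a connected graph with constant link delays $\tau_e$, integers $K,M\ge1$, and a ball $\mathcal X$ of diameter $R$ in sufficiently high dimension. For every deterministic algorithm, each of the following holds at all agents $j$ on some feasible instance of (2):*

*(i)* $\ \max_i g_i(\tilde x_j)\ge LR/\big(4\lceil K/D\rceil+4\big)$;

*(ii)* $\ f(\tilde x_j)-f^*\ge LR/(2\sqrt{T+1})$;

*(iii)* $\ \max_i g_i(\tilde x_j)\ge LR/(2\sqrt{T+1})$.

The constructions adapt those of [10], [22], [23]. Together with Theorem 5, they show that for $K\ge D$ the minimax value of the larger of the two errors is $LR(1/\sqrt T+D/K)$, up to a factor $\mathcal O(\Lambda)$, on every such network.

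## IV. Examples

*A bottleneck.* Join the centers of two stars with $n/2$ nodes each, so that $D=3$. Testing with the vector that equals $+1$ on one star and $-1$ on the other shows that every doubly stochastic matrix on this graph has gap at most $4/n$. A bound of $1/(\varepsilon\sqrt\gamma)$ rounds is then of order at least $\sqrt n/\varepsilon$. Theorem 5 gives $\mathcal O(\varepsilon^{-1}\log(n/\varepsilon))$ rounds. Conversely, $D=\mathcal O(\gamma^{-1/2}\log n)$ for symmetric weights on any reliable network [24], so our bound is never worse by more than logarithmic factors.

*Failing links.* Suppose that an unknown connected spanning subgraph is reliable, while an adversary delays or drops messages at will on all other links. Theorem 5 then holds with $D$ at most the diameter of that subgraph. No failure needs to be detected or repaired.

*Linear programs.* Consider a feasible program $\min\{\langle c,x\rangle: Bx\preceq b,\ x\in[0,1]^m\}$ with $\|c\|_\infty\le1$ and no zero row or column in $B$. Assign one agent to each variable and one to each row. A row agent holds copies in $[0,1]$ of the variables in its row $B_l$, restricted to satisfy that row, and uses the root-mean-square norm. Theorem 4 applies with $L=R=1$ and gives

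$$\langle c,\tilde x\rangle\le\mathrm{OPT}+\frac{4n}{\sqrt T},\qquad\langle B_l,\tilde x\rangle\le b_l+\frac{4\Lambda\|B_l\|_1}{K}.$$

This is the $\tilde{\mathcal O}(1/K)$ rate in the maximum norm known from [18]. Here it is obtained with two real numbers per message and no global normalization.

## V. Conclusion

A dual regularizer whose curvature follows the local multiplier removes both the Slater vector and the spectral gap from the guarantees of a distributed primal-dual method. The residual rate for general network programs is optimal up to a constant. For a common decision variable, the same iteration is nearly optimal on every graph and adapts to delays and losses.

We have not determined whether the factor $\sqrt\Lambda$ in (7b) or the factor $\Lambda$ in Theorem 5 is necessary. It also remains open whether Corollary 6 holds without a tree.

## Appendix: Proofs

### A. Proof of Proposition 1

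*Step 1: one token update.* Drop the indices in (5) and write $z^*=z_e^*$. Both $z$ and $z^*$ lie in $A_{ij}(\mathcal X_i)$, so $\|z-z^*\|\le R$. For $s>0$, let

$$\phi(s)\equiv E(z+\lambda/s,\,s)=s\big(\|z-z^*\|^2+R^2\big)+2\langle\lambda,z-z^*\rangle+\frac{\|\lambda\|^2}{s}.$$

We have $\phi'(s)\le2R^2-\|\lambda\|^2/s^2\le0$ for $s\le\|\lambda\|/(2R)$. Hence $\phi(w^+)\le\phi(w)$. Since $a=z-\lambda/w$, expanding the square gives $\phi(w)=E(a,w)+4\langle\lambda,z-z^*\rangle$. Thus

$$E(a^+,w^+)\le E(a,w)+4\langle\lambda,z-z^*\rangle.\tag{8}$$

*Step 2: one local step.* Fix $i$ and $t$. Write $x=x_i^t$, $x^*=x_i^*$ and $\nu=\nu_i^t$. Let $(p,\mu)$ and $(p^+,\mu^+)$ be the states before and after the step, and put

$$Q_j(x)\equiv w_j\langle A_{ij}(x)-a_j,\ A_{ij}(x)-z^*_{\{i,j\}}\rangle .$$

The optimality condition of (3), tested at $x^*$, reads $\mu\langle p-x,x-x^*\rangle\ge\sum_jQ_j(x)$. Expanding $\|p-x^*\|^2$ around $x$ gives

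$$\mu\|x-x^*\|^2\le\mu\|p-x^*\|^2-2\sum_jQ_j(x).\tag{9}$$

Convexity and $g_i(x^*)\le0$ imply $\nu\langle\nabla g_i(x),x-x^*\rangle\ge\nu^2$. By (4b), we also have $\mu^+\|p^+-x\|^2\le2L^2/\mu^++\mu^+\nu^2/(2L^2)$. Therefore

$$\mu^+\|p^+-x^*\|^2\le\mu^+\|x-x^*\|^2-2\big(f_i(x)-f_i(x^*)\big)-\frac{\mu^+\nu^2}{2L^2}+\frac{2L^2}{\mu^+}.\tag{10}$$

Put $\delta_1=0$ and $\delta_t=\sqrt t-\sqrt{t-1}$ for $t\ge2$. Since $\mu\ge(L/R)\sqrt{\max\{t-1,1\}}$, rule (4a) gives

$$(\mu^+-\mu)\big(\|x-x^*\|^2+R^2\big)\le2R^2(\mu^+-\mu)\le\frac{\mu\nu^2}{2L^2}+2LR\delta_t.\tag{11}$$

Combining (9)–(11) with $\mu^+\ge\mu$ and $\mu^+\ge L\sqrt t/R$, we obtain

$$\begin{aligned}\mu^+\big(\|p^+-x^*\|^2+R^2\big)\le{}&\mu\big(\|p-x^*\|^2+R^2\big)-2\sum_jQ_j(x)\\&-2\big(f_i(x)-f_i(x^*)\big)+2LR\big(\delta_t+t^{-1/2}\big).\end{aligned}\tag{12}$$

*Step 3: summation.* The function $Q_j$ is convex and fixed during a round. Its sum over the iterates of round $k$ is therefore at least

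$$MQ_j(y_i^k)=M\langle\lambda_j,z_j-z^*_{\{i,j\}}\rangle .$$

Sum (12) over the round, and add $M/2$ times (8) for each token processed. The terms $-2Q_j$ absorb the inner products in (8). Tokens that are not processed keep their energy.

It remains to add three contributions for each agent.

- Its initial energy is at most $2LR$.
- The last terms of (12) sum to at most $2LR(\sqrt T-1)+4LR\sqrt T$.
- A new token has $\|a-z_e^*\|\le R$, so it adds at most $MwR^2$. The agent creates at most $d_i$ tokens per round, for a total of at most $\sum_{k\le K}LR\sqrt{M/k}\le2LR\sqrt T$.

The sum is at most $8LR\sqrt T$ per agent, which proves (6). ∎

### B. Proof of Corollary 2

Since $f_i(x_i^t)-f_i(x_i^*)\ge-LR$, inequality (6) gives $\Phi_K\le10nLRT$. All terms of $\Phi_K$ are nonnegative. Hence $\mu_i^T\le\Phi_K/R^2\le10nT\mu_i^0$.

Token weights never decrease, and each final weight is at most $2\Phi_K/(MR^2)\le20nLK/R$. Each initial weight is at least $L/(Rn\sqrt T)$. Dividing proves the claim. ∎

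### C. Proof of Proposition 3

*Number of tokens.* Suppose that $i$ creates a token on $e$ in round $k$. It has then processed all tokens delivered from $j$, and there are at least $(k-1)-(\tau_e-1)=k-\tau_e$ of these. It processes exactly $k$ tokens on $e$ in the first $k$ rounds, so it has created at most $\tau_e$. The same holds for $j$. Thus at most $2\tau_e$ tokens are created on $e$.

*One token.* Let $(a_0,w_0)$ be the state of a token at its creation. For $s=1,\dots,S$, let $(a_s,w_s)$ be its state after its $s$-th update, and let $z_s,\lambda_s$ be the vectors used in that update. Write $z^*=z_e^*$.

By (5), $\|a_s-z_s\|\le2R$. Hence $\|a_s-z^*\|\le3R$ for $s\ge1$, while $\|a_0-z^*\|\le R$. It follows that $\|z_s-a_{s-1}\|\le4R$, and so $1\le w_s/w_{s-1}\le2$.

Define

$$\zeta_s\equiv2z_s-a_{s-1}-a_s=\lambda_s\Big(\frac1{w_{s-1}}-\frac1{w_s}\Big).$$

This vector vanishes unless the weight increases, in which case $\|\lambda_s\|=2Rw_s$. Since $u-1\le\log u$ on $[1,2]$,

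$$\|\zeta_s\|=2R\Big(\frac{w_s}{w_{s-1}}-1\Big)\le2R\log\frac{w_s}{w_{s-1}}.$$

The alternating sum telescopes:

$$2\sum_{s=1}^S(-1)^s(z_s-z^*)=(-1)^S(a_S-z^*)-(a_0-z^*)+\sum_{s=1}^S(-1)^s\zeta_s .$$

By Corollary 2,

$$\Big\|\sum_{s=1}^S(-1)^s(z_s-z^*)\Big\|\le2R+R\log\frac{w_S}{w_0}\le R\log\big(80n^2K\sqrt T\big)\le2R\Lambda.\tag{13}$$

*All tokens.* Each term of

$$\sum_{k=1}^K\big(A_{ij}(y_i^k)-z^*\big)-\sum_{k=1}^K\big(A_{ji}(y_j^k)-z^*\big)$$

belongs to exactly one update of one token, and the updates of a token alternate between $i$ and $j$. Up to signs, this expression is therefore a sum of at most $2\tau_e$ vectors, each bounded by (13). ∎

### D. Proofs of Theorems 4 and 5

Convexity of $\mathcal X_i$ gives $\tilde x_i\in\mathcal X_i$. Bound (7a) follows from (6), $\Phi_K\ge0$ and Jensen's inequality. Bound (7c) is Proposition 3 divided by $K$, because the maps $A_{ij}$ are affine.

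For (7b), note that $\nu_i^t\le LR$, since $g_i(x_i^*)\le0$. Using $u\le\log(1+u)$ on $[0,1]$, rule (4a) and Corollary 2, we get

$$\sum_{t=1}^T\frac{(\nu_i^t)^2}{4L^2R^2}\le\log\frac{\mu_i^T}{\mu_i^0}\le\Lambda .$$

The Jensen and Cauchy–Schwarz inequalities give $g_i(\tilde x_i)\le\frac1T\sum_t\nu_i^t\le2LR\sqrt{\Lambda/T}$. This proves Theorem 4.

For problem (2), summing (7c) along a shortest path gives $\|\tilde x_i-\tilde x_j\|\le4R\Lambda D/K$ for all $i,j$. Theorem 5 follows from (7a), (7b) and Lipschitz continuity. If all $g_i$ coincide, apply (7b) at agent $j$ directly. ∎

### E. Proof of Corollary 6

Let $o$ be the root, $\mathcal C_i$ the set of children of $i$, and $n_i$ the size of the subtree of $i$. The variable of agent $i$ is $(x_i,b_i,(s_c)_{c\in\mathcal C_i})$, with $x_i\in\mathcal X$, $\|b_i\|\le R$ and $\|s_c\|\le R$. Its squared norm is $\|x_i\|^2+\|b_i\|^2$ plus the average of the $\|s_c\|^2$, if there are any. Define

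$$S_i\equiv\frac1{n_i}\Big(b_i+\sum_{c\in\mathcal C_i}n_cs_c\Big),$$

so that $\|S_i\|\le R$. We impose three kinds of constraints.

- The set of the root includes the condition $S_o\preceq0$.
- The inequality of agent $i$ is $\max\{g_i(x_i),\|[h_i(x_i)-Lb_i]_+\|\}\le0$.
- The link between $i$ and $c\in\mathcal C_i$ carries the constraint $(x_c,S_c)=(x_i,s_c)$.

This is an instance of (1) on the tree, with constants $2L$ and $3R$. An optimal point $x^*$ of the coupled problem gives a feasible point of value $f^*$: take $x_i=x^*$ and $b_i=h_i(x^*)/L$, and set $s_c=S_c$ from the leaves upward.

By Theorem 4, each link residual is at most $\delta\equiv12R\Lambda/K$. Hence $\|\tilde x_i-\tilde x_j\|\le2D\delta$, and the bounds on $f$ and $g_i$ follow as in Theorem 5. Moreover,

$$\frac1n\sum_i\tilde b_i=\tilde S_o+\sum_{c\ne o}\frac{n_c}n(\tilde S_c-\tilde s_c).$$

The sum $\sum_{c\ne o}n_c$ equals the sum of all depths, so it is at most $nD$. Since $\tilde S_o\preceq0$ and $\|[\cdot]_+\|$ is subadditive,

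$$\|[h(\tilde x_j)]_+\|\le2LD\delta+\max_i\|[h_i(\tilde x_i)-L\tilde b_i]_+\|+LD\delta .$$

By (7b), the middle term is at most $12LR\sqrt{\Lambda/T}$. ∎

### F. Proof of Theorem 7

The hypotheses imply $n\ge256$. Put $H=\lfloor\frac12\log n\rfloor$ and $\ell=\lfloor K/(H-1)\rfloor+1$. Then

$$H-1\ge\tfrac14\log n,\qquad K<(H-1)\ell\le2K.$$

Take the complete rooted tree of depth $H$ in which every non-leaf node, including the root, has degree 3. Replace each edge by a path of $\ell$ edges. The result has at most $3\ell2^H\le6K\sqrt n\le n$ nodes.

Let $f_i=g_i=0$ and $r=R/4$. The variable of agent $i$ is a vector of outflows $(x_{ij})_{j\in\mathcal N_i}\in[-r,r]^{d_i}$. The set $\mathcal X_i$ requires total outflow $r$ at nodes of degree 3 and total outflow 0 at nodes of degree 2. Leaves have no further restriction. Each link requires $x_{ij}+x_{ji}=0$, which has the form (1c) once a minus sign is assigned to one endpoint. All diameters are at most $2\sqrt3\,r\le R$.

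The instance is feasible. The root sends $r/3$ along each path. Every other node of degree 3 receives some $\varphi\in[0,r]$ and sends $(\varphi+r)/2$ along each of its two outgoing paths.

Choose distinct identifiers, the local link labels and the sign assignments uniformly at random. Let $o$ be the root and $o'$ a node of degree 3 at distance $\ell$ from it. No leaf is within $K$ hops of either node. The distribution of what each of them sees is therefore invariant under permutations of its three branches. Its three output coordinates thus have equal expectations, and since they sum to $r$, each has expectation $r/3$.

Now sum $\tilde x_{ij}+\tilde x_{ji}$ over the $\ell$ links between $o$ and $o'$. The interior nodes contribute 0, so the sum has expectation $2r/3$. The expected maximum residual is consequently at least

$$\frac{2r}{3\ell}=\frac R{6\ell}\ge\frac{R(H-1)}{12K}\ge\frac{R\log n}{48K}.$$

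Some fixed choice of identifiers, labels and signs attains at least this average. ∎

### G. Proof of Theorem 8

Center $\mathcal X$ at the origin. We choose orthonormal vectors $q_1,q_2,\dots$ while simulating the algorithm. Each must be orthogonal to a bounded number of earlier vectors, which is possible in high dimension.

*Part (i).* Let $P=\lceil K/D\rceil$, $N=P+1$ and $\theta=R/(2\sqrt N)$. Define

$$c_1(x)=\theta-\langle q_1,x\rangle,\qquad c_l(x)=\langle q_{l-1}-q_l,x\rangle,\quad2\le l\le N.$$

Choose two agents at distance $D$ and give them the constraint functions

$$\frac L{\sqrt2}\big\|(c_l(x))_{l\text{ odd}}\big\|\qquad\text{and}\qquad\frac L{\sqrt2}\big\|(c_l(x))_{l\text{ even}}\big\|.$$

All other functions are zero. Terms of equal parity have orthogonal gradients of norm at most $\sqrt2$, so both functions are $L$-Lipschitz. Both vanish at $\theta\sum_lq_l\in\mathcal X$. The oracle returns the gradient where the function is positive and 0 elsewhere. Terms that vanish at a query do not affect the answer.

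Split the rounds into $P$ consecutive phases of at most $D$ rounds. Within a phase, neither agent's queries depend on the answers given to the other in that phase. We simulate phase $m$ in the following order.

1. Answer the agent that does not own $c_m$, using only its terms with $l<m$.
2. Choose $q_m$ orthogonal to all queries simulated so far.
3. Answer the owner of $c_m$, using only its terms with $l\le m$.

Finally, choose $q_N$ orthogonal to all queries and all outputs.

The terms omitted in step 1 have $l\ge m+1$, and those omitted in step 3 have $l\ge m+2$. In both cases they involve only vectors chosen after the query, so they vanish there. The answers are thus consistent with the final instance.

At every output $\tilde x_j$ we have $\sum_lc_l(\tilde x_j)=\theta$, and hence $\sum_lc_l(\tilde x_j)^2\ge\theta^2/N$. One of the two constraint functions is therefore at least $L\theta/(2\sqrt N)=LR/(4N)$.

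*Parts (ii) and (iii).* Let $F(x)=L\max_{l\le T+1}\langle q_l,x\rangle$. The $t$-th queries of all agents are determined by the answers to queries of smaller index. Choose $q_t$ orthogonal to all queries of index at most $t$, and answer the $t$-th queries using only the terms $l\le t$. The omitted terms and the $t$-th term all vanish at these queries, so the answers are valid.

Choose $q_{T+1}$ orthogonal to all queries and outputs. Then $F(\tilde x_j)\ge0$, whereas $F=-LR/(2\sqrt{T+1})$ at the point $-\frac{R}{2\sqrt{T+1}}\sum_lq_l\in\mathcal X$. Taking $f_i=F$ and $g_i=0$ proves (ii). Taking $f_i=0$ and $g_i=F+LR/(2\sqrt{T+1})$ proves (iii). ∎
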